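\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bg}{\bar\gamma}

\title{On the Detectability of Hybridizations at Every Parameter Value\\
in Phylogenetic Networks of Any Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybridization and incomplete lineage sorting both make gene trees disagree, and pseudolikelihood methods separate the two through quartet concordance factors. Sol\'is-Lemus, Coen and An\'e showed that in a well-sampled level-1 network, a hybridization on a cycle of three or more nodes is detectable at every parameter value. We prove this for tree-child blobs of any level. There is no exceptional set of parameters, and no restriction on cycle sizes or on the rest of the network. Outside 3-cycles, the inheritance probabilities are uniquely determined, again at every parameter value. Blobs with two cut edges are never detectable. The tree-child hypothesis cannot be dropped: we give a level-2 network with exactly the concordance factors of a tree, however many individuals are sampled.
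\end{abstract}

\section{Introduction}

\noindent\textbf{Background.}
Different genes sampled from the same species often have different trees. One cause is incomplete lineage sorting and another is hybridization. The network multispecies coalescent \cite{Yu12} models both. Methods such as SNaQ \cite{SLA16} fit this model through quartet concordance factors (CFs), the probabilities of the three unrooted gene trees on each set of four individuals. Such a method can find a hybridization only if the network without it cannot reproduce the same CFs, however the other parameters are refitted.

Sol\'is-Lemus, Coen and An\'e \cite{SCA20} call such a hybridization \emph{detectable}. Their main theorem concerns level-1 networks, whose cycles are disjoint. It states that 2-cycles are not detectable, and that longer cycles are detectable at every parameter value if each subnetwork attached to the cycle has two or more taxa. Their proof treats one cycle at a time by computer algebra. They left level-$k$ and tree-child networks open.

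\medskip
\noindent\textbf{Main findings.}
We remove the bound on the level. Every hybridization in a tree-child blob is detectable at every parameter value (Theorem \ref{thm:main}). Cycles may overlap, hybrids may descend from other hybrids in the blob, and one parent of a hybrid may be an ancestor of the other. The same proof determines every inheritance probability outside the 3-cycles (Theorem \ref{thm:par}). For other blobs, we give a local sufficient condition for detectability and examples in which detectability fails (Theorem \ref{thm:other}). No computer calculation is needed.

\medskip
\noindent\textbf{Comparison to \cite{ABGR24} and \cite{AABR25}.}
The level-1 theory was developed further in \cite{Banos19,ABGR24}. Beyond level 1, CFs are known to identify the tree of blobs \cite{ABMR23}, and under further assumptions circular orders \cite{RBXA} and features of some level-2 networks \cite{Holt25}. The closest result is that of Allman, An\'e, Ba\~nos and Rhodes \cite{AABR25}. They identify tree-child blobs of any level that are also galled and have no small cycles. Their theorem is generic: it allows an exceptional set of parameters of measure zero. Our detectability theorem needs neither of the two structural restrictions and has no exceptional set. Theorem \ref{thm:other} shows that the last point matters, since an exceptional parameter value can hide an entire blob.

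\section{Topology identifiability: detectability at any level}

Let $\N$ be a binary semi-directed network, with one or more individuals sampled from each taxon. Sections \ref{sec:defs} and \ref{sec:model} give the standard definitions and the model. An edge $e$ of length $t_e$ has parameter $z_e=\exp(-t_e)$. The two edges into a hybrid node $h$ have inheritance probabilities $\gamma_h$ and $1-\gamma_h$. Let $\Theta$ be the closed cube of all vectors $\theta=(z,\gamma)$ with entries in $[0,1]$. The vector $CF(\N,\theta)$ of all quartet CFs is polynomial in $\theta$.

\begin{definition}[Detectability]
A hybrid node $h$ is \textbf{detectable at} $\theta$ if $CF(\N,\theta')\neq CF(\N,\theta)$ for every $\theta'\in\Theta$ with $\gamma'_h\in\{0,1\}$.
\end{definition}

Setting $\gamma_h'$ to $0$ or $1$ deletes one of the edges into $h$. Thus detectability at every interior point $\theta$ implies detectability in the sense of \cite{SCA20}. Our competitor may also delete other hybrid edges and use branches of length $0$ or $\infty$.

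\begin{definition}[Tree-child $k$-blob]
A \textbf{blob} is a maximal connected subgraph that has at least one edge and no cut edge. It is a \textbf{$k$-blob} if $k$ cut edges of $\N$ are attached to it. It is \textbf{tree-child} if the parent node of each of its hybrid edges is incident to two tree edges of $\N$.
\end{definition}

In other words, no hybrid node has a hybrid child and no node has two hybrid children. This is the (strong) tree-child condition used in \cite{AABR25}. For the blob $B$ of interest, we use two assumptions.

\begin{itemize}
\item[(A1)] Every entry of $\theta$ lies in $(0,1)$.
\item[(A2)] At least two individuals are sampled beyond each cut edge that is attached to a non-hybrid node of $B$. They may belong to the same taxon or to different taxa.
\end{itemize}

\begin{framed}
\begin{theorem}\label{thm:main}
Let $\N$ be a binary semi-directed network of any level, let $B$ be a $k$-blob of $\N$, and let $\theta$ be any parameter vector satisfying A1.
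\begin{itemize}
\item If $k=2$, no hybrid node of $B$ is detectable at $\theta$. The blob and its two cut edges can be replaced by one edge of length in $(0,\infty)$ without changing the CFs.
\item If $k\geq3$, $B$ is tree-child and A2 holds, every hybrid node of $B$ is detectable at $\theta$.
\end{itemize}
\end{theorem}
\end{framed}

The proof is in Section \ref{sec:pfmain}. In a level-1 network, the $k$-blobs are the $k$-cycles, and they are tree-child when $k\ge3$. The sampling assumption of \cite{SCA20} implies A2. So Theorem \ref{thm:main} contains the main theorem of \cite{SCA20}.

Because competitors range over a compact set, detectability has a statistical consequence. Let $\ell_g$ be the log-pseudolikelihood of $g$ independent gene trees generated under $\theta$.

\begin{corollary}
Suppose that A1 holds and $h$ is detectable at $\theta$. There is $\varepsilon>0$ such that almost surely, for all large $g$, we have $\ell_g(\theta)\geq\ell_g(\theta')+\varepsilon g$ for every $\theta'$ with $\gamma'_h\in\{0,1\}$.
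\end{corollary}

\begin{proof}
By compactness, the competing CF vectors are at distance at least some $\delta>0$ from $CF(\N,\theta)$ in the maximum norm. Up to a term free of $\theta'$, the quantity $-\ell_g(\theta')/g$ is the sum of the Kullback--Leibler divergences of the observed CFs from the model CFs. At $\theta$ this sum tends to $0$. By Pinsker's inequality, it is eventually at least $\delta^2/2$ for all competitors.
\end{proof}

\subsection{Blobs that are not tree-child}

A node of a rooted network is \emph{visible} if there is a leaf such that every path from the root to that leaf contains the node.

\begin{framed}
\begin{theorem}\label{thm:other}
Let at least two individuals be sampled from each taxon.
\begin{itemize}
\item[(a)] Suppose that in some rooting of $\N$, a hybrid node $h$ and both its parents are visible, and neither parent is an ancestor of the other. Then $h$ is detectable at every $\theta$ satisfying A1.
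\item[(b)] There is a galled 3-blob with two hybrid nodes, both with $\gamma=1/2$, and positive finite branch lengths, that has the following property. In any network, replacing it by a single tree node and suitably lengthening its three cut edges leaves all CFs unchanged.
\item[(c)] Take a 3-cycle network on three taxa satisfying A1, and add a second hybridization by joining two points on its edges. If the added edge has a small enough inheritance probability, the new hybrid node is not detectable.
\end{itemize}
\end{theorem}
\end{framed}

The proof is in Section \ref{sec:pfother}. In the blob of (b), no hybrid node has a hybrid child. In (c), the new edge may run from the tree edge of the cycle into a hybrid edge, and then no node has two hybrid children. So neither half of the tree-child condition suffices for Theorem \ref{thm:main}.

\section{Numerical parameters: unique identifiability}

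For level-1 cycles of four or more nodes, finite identifiability of the parameters was shown in \cite{SCA20}, and generic uniqueness in \cite{ABGR24}. The parameters of a 3-cycle are not identifiable \cite{SCA20,ABGR24}. The next theorem gives uniqueness at any level and at every parameter value.

\begin{framed}
\begin{theorem}\label{thm:par}
Let $B$ be a tree-child blob, and let A1--A2 hold. If $\theta'\in\Theta$ and $CF(\N,\theta')=CF(\N,\theta)$, then $\theta'$ and $\theta$ agree on:
\begin{itemize}
\item[(a)] the inheritance probability of every hybrid node of $B$ that is not on a 3-cycle;
\item[(b)] the length of every edge of $B$ that touches neither a hybrid node nor a 3-cycle.
\end{itemize}
Suppose also that two individuals are sampled beyond every cut edge of $B$. Let $h$ be a hybrid node of $B$ whose parents are joined by a path of tree edges, or are not ancestors of one another in some rooting outside $B$. Then $\theta'$ and $\theta$ agree on:
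\begin{itemize}
\item[(c)] the length of every edge of $B$ that touches $h$ but touches no 3-cycle.
\end{itemize}
\end{theorem}
\end{framed}

The proof is in Section \ref{sec:pfpar}. For example, with two individuals per taxon, all parameters of a galled tree-child blob without 3-cycles are uniquely determined.

\section{Discussion}

\noindent\textbf{Main findings.}
Hybridizations in a tree-child blob cannot mask or replace one another, even at special parameter values. Outside this class they can cancel exactly. The proofs of Theorem \ref{thm:main} and Theorem \ref{thm:par}(a,b) do not use the independence of lineages that are at the same hybrid node. They therefore also cover the correlated inheritance model of \cite{Fogg23}.

\medskip
\noindent\textbf{Limitations and future work.}
As in \cite{SCA20}, we compare a network with its subnetworks. We do not prove that the whole topology is identifiable among all tree-child networks at every parameter value. We also leave open the three branch lengths at a hybrid node not covered by Theorem \ref{thm:par}(c). Finally, the constant $\varepsilon$ in Corollary 1 depends on $\theta$, and useful bounds on it would be of practical interest.

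\medskip
\noindent\textbf{Comparison to \cite{AABR25} and \cite{Brits26}.}
Within its smaller class and for generic parameters, \cite{AABR25} gives more than detectability, because it recovers the topology. Brits, Holtgrefe, van Iersel and Martin \cite{Brits26} recently obtained results at every parameter value for sequence models, with some consequences for coalescent models. They identify level-1 networks up to the direction of 3-cycles. They also show that under the Jukes--Cantor model, only 2-blobs can leave a network indistinguishable from a tree. By Theorem \ref{thm:other}(b), the analogue of that statement for quartet CFs with independent inheritance is false.

Some of our tools have earlier forms. Identity \eqref{eq:gap} and Lemma \ref{lem:chord}(a) extend the positivity of the 3-cycle invariant $f_{abc}$ of \cite{ABGR24}. The reduction of 2-blobs to edges is studied in \cite{AFABR24}. The delicate point there is that the edge has positive length when the blob contains the root, which we deduce from Lemma \ref{lem:ineq}. That lemma uses the classical sum-of-squares argument for exchangeable variables. Lemma \ref{lem:chord}(d) is in the spirit of the theory of Tchebycheff systems \cite{KS66}.

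\section{Proofs}

\subsection{Notation for the proofs}\label{sec:notation}

Fix a rooting, and write $\bg=1-\gamma$. Every node counts as its own ancestor. Lineages may be started at any nodes, and $CF(pq|rs)$ is the probability of the quartet $pq|rs$ for lineages started at $p,q,r,s$. A repeated letter stands for distinct lineages. Put
\[
Q(p;r,s)=\tfrac32\bigl(1-CF(pp|rs)\bigr),\qquad
D(p,q;r,s)=CF(pr|qs)-CF(ps|qr).
\]
Lineages at the same node are exchangeable, so
\[
CF(pr|ps)=\tfrac13Q(p;r,s),\quad Q(p;p,s)=1,\quad D(p,p;r,s)=0,\quad D(p,q;p,s)=1-Q(p;q,s).
\]
Under A1, every value of $Q$ is positive.

\medskip
\noindent\textbf{The tree-child setting.}
Let $B$ be tree-child, let A1--A2 hold, and let $\theta'\in\Theta$ have the same CFs as $\theta$. A quantity is \emph{determined} if it has the same value at $\theta$ and $\theta'$. All identities derived from the model hold at both points.

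We may take the root outside $B$. Indeed, if it lies on an edge of $B$, the tree-child condition gives a path of tree edges from it to a cut edge, and we move it along that path. Let $\rho$ be the cut edge of $B$ on the side of the root, and call the other cut edges \emph{exits}. Write $s\to b$ if a directed path of tree edges starts at the node $s$ and ends with the exit $b$. Every node of $B$ has such a path. A tree node of $B$ either is the parent of exactly one hybrid node or has no hybrid child. In the second case we call it a \emph{fork}.

Fix two individuals beyond each cut edge, or one if there is only one. We use the name of the cut edge for these individuals in $CF$, $Q$ and $D$. Values whose arguments are all sampled individuals are determined. If $s\to b$, let $Z(s,b)$ be the probability that the two lineages of $b$ reach $s$ without coalescing. When $s$ is a tree node, A2 provides both lineages, and
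\begin{equation}\label{eq:Z}
Q(\rho;b,b)=Z(s,b)\,Q(\rho;s,s).
\end{equation}
The left side is determined and positive, so both factors are positive at $\theta'$ too.

We use three more terms.
\begin{itemize}
\item A tree node $s$ is \emph{located} if $Z(s,b)$ is determined whenever $s\to b$.
\item A hybrid node is \emph{pinned} if its inheritance probability is determined and both its parents are located.
\item A hybrid node is a \emph{chord} if its parents are joined by a directed path of tree edges containing no fork. This path is its \emph{span}.
\end{itemize}
Each inner node of a span is the parent of another hybrid node. The hybrid nodes on 3-cycles are exactly the chords whose span has no inner node.

\medskip
\noindent\textbf{Coordinates attached to an exit.}
Let $b$ be an exit attached to a tree node. Its \emph{stem} is the path formed by the tree nodes $s$ with $s\to b$. If $s$ is on the stem, every other ancestor of $b$ either lies on the stem \emph{below} $s$, or is a proper ancestor of $s$ and is said to be \emph{above} $s$. For ancestors $p,q$ of $b$ in $B$, define
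\[
\alpha(p)=Q(b;p,\rho),\qquad \beta(p)=\frac{Q(\rho;p,b)}{Q(\rho;b,b)},\qquad
\pi(p)=(\alpha(p),\beta(p)),\qquad A(p,q)=D(p,q;b,\rho).
\]
Extend $\alpha,\beta,\pi$ linearly, and the antisymmetric function $A$ bilinearly, to measures on these ancestors. Write $|\mu|$ for total mass and $\delta_p$ for a unit mass at $p$. For a node $x$ of $B$, let $\mu_x$ be the law of the first ancestor of $b$ visited by a single lineage started at $x$.

By Lemma \ref{lem:coord}, $\pi$ maps the stem to the boundary of the strictly convex set
\[
K=\{(\alpha,\beta):\alpha>0,\ \alpha\beta\geq1\}.
\]
The main proof recovers a hybridization from the position of $\pi(\mu_h)$ relative to this boundary. The lemmas it uses are proved independently in Section \ref{sec:aux}.

\subsection{Proof of Theorem \ref{thm:main}: detectability at any level}\label{sec:pfmain}

\begin{proof}[Proof for 2-blobs]
Suppose first that the root is outside $B$, so lineages cross $B$ and its cut edges in one direction. A single lineage is unaffected. If three or more arrive together, the three quartets are equally likely. If exactly two arrive, they cross without coalescing with some probability $z\in(0,1)$. An edge with parameter $z$ has the same effect.

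Suppose now that the root is in $B$, and let $p,q$ be the far ends of the two cut edges. The blob matters only when two uncoalesced lineages reach $p$ and two reach $q$. It then acts, together with its cut edges, as an edge with parameter $z=Q(p;q,q)$. By Lemma \ref{lem:ineq}, $0<z<1$.

In both cases, the CFs are unchanged if the edges of $B$ get length $0$, the two cut edges get parameter $\sqrt z$, and every $\gamma$ in $B$ is set to $0$.
\end{proof}

\begin{proof}[Proof for tree-child blobs]
In the setting of Section \ref{sec:notation}, we must show that $\gamma'_h\in(0,1)$ for each hybrid node $h$ of $B$. Lemma \ref{lem:chord}(a) does this for chords, and so for 3-cycles. It therefore suffices to prove:
\begin{equation}\label{eq:claim}
\text{every hybrid node of $B$ that is not on a 3-cycle is pinned.}
\end{equation}
If all hybrid nodes other than chords are pinned, then Lemma \ref{lem:chord}(c,d) pins every chord whose span has an inner node, and \eqref{eq:claim} follows.

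So let $h$ be a hybrid node that is not a chord. By induction from the root, assume that all non-chord hybrid nodes of $B$ that are proper ancestors of $h$ are pinned. Let $u,v$ be the parents of $h$, with inheritance probabilities $\gamma,\bg$.

\medskip
\noindent\textbf{Case 1: neither parent is an ancestor of the other.}
Choose exits with $h\to a$, $u\to b$ and $v\to c$. Lineages from different exits among these share no edge before they reach $u$ or $v$. With $q_u=Q(u;v,\rho)$ and $q_v=Q(v;u,\rho)$, we get
\begin{gather*}
Q(b;c,\rho)=Z(u,b)\,q_u,\qquad Q(b;a,\rho)=Z(u,b)(\gamma+\bg q_u),\qquad D(a,c;b,\rho)=\gamma(1-q_u),\\
Q(c;b,\rho)=Z(v,c)\,q_v,\qquad Q(c;a,\rho)=Z(v,c)(\bg+\gamma q_v).
\end{gather*}
By Lemma \ref{lem:ineq}, $q_u+q_v<2$ at $\theta$. By symmetry we may assume $q_u<1$ there, so $D(a,c;b,\rho)>0$. Then
\[
Z(u,b)=\frac{Q(b;a,\rho)-Q(b;c,\rho)}{D(a,c;b,\rho)}
\]
is determined, and hence so are $q_u$ and $\gamma$. Finally, $\bg Z(v,c)=Q(c;a,\rho)-\gamma Q(c;b,\rho)$. By Lemma \ref{lem:fork}, $h$ is pinned.

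\medskip
\noindent\textbf{Case 2: $u$ is an ancestor of $v$.}
Choose an exit $b$ with $u\to b$ along a path that avoids $v$. This is possible: a path of tree edges from $u$ to $v$ must contain a fork, because $h$ is not a chord, and we can turn off there. We use the coordinates attached to $b$. Neither $v$ nor $h$ is an ancestor of $b$, and
\begin{equation}\label{eq:mix}
\mu_h=\gamma\delta_u+\bg\mu_v.
\end{equation}
A directed path from $u$ to $v$ avoids $h$, so it starts along the stem. Hence $\mu_v$ has no mass at $u$, and at $\theta$ it has positive mass below $u$.

\smallskip
\emph{Step 1: the determined part of $\mu_v$.}
Follow a lineage up from $v$. At a chord, either choice of parent leads to the top of the span without passing a fork or another hybrid node. So the probability $\lambda_g$ of visiting a hybrid node $g$ of $B$ depends only on the inheritance probabilities of the non-chord ancestors of $v$ in $B$. The same holds for the probability of using a given child edge of a fork. By induction, all these probabilities are determined.

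The lineage enters the stem at $s$ exactly when it uses the child edge of $s$ that does not lead along the stem to $b$. If one parent of a chord is on the stem, so is the other. Therefore
\[
\mu_v=\mu^*+\sum_d\lambda_d\mu_d,
\]
where $d$ runs over the unpinned chords with span on the stem, and $\mu^*\geq0$. On the stem, $\mu^*$ is carried by forks and by parents of pinned hybrid nodes. These nodes are located, and their masses are determined. By Lemma \ref{lem:chord}(c,d), the spans of the unpinned chords are disjoint and carry no mass of $\mu^*$.

If $u$ lies in the span of an unpinned chord $d_0$, put $\nu=\mu_v-\lambda_{d_0}\mu_{d_0}$. Otherwise put $\nu=\mu_v$, and ignore all terms with $d_0$ below. Split $\nu=\nu_1+\nu_2$ into its parts below and above $u$. The measure $\nu_1$ consists of determined masses at located nodes and of whole terms $\lambda_d\mu_d$. By Lemma \ref{lem:coord}(a), $|\nu_1|$ and $\pi(\nu_1)$ are determined. So are $|\nu|$ and $\pi(\nu)$, and hence also $|\nu_2|$ and $\pi(\nu_2)$.

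\smallskip
\emph{Step 2: $\gamma$ is determined and $u$ is located.}
Define the linear functional
\[
F(\mu)=(|\nu_1|-|\nu_2|)\,|\mu|-\beta(\nu_1)\,\alpha(\mu)+\alpha(\nu_2)\,\beta(\mu)-A(\nu,\mu).
\]
By Step 1 and Lemma \ref{lem:coord}(a), $F(\mu_h)$ and $F(\mu_v)$ are determined. By Lemma \ref{lem:coord}(b), $F(\delta_s)=0$ for every stem node $s$ that has $\nu_1$ below it and $\nu_2$ above it. This applies to $u$ and to both parents of $d_0$. Using \eqref{eq:mix} and $A(\nu,\nu)=0$, we obtain $F(\mu_h)=\bg F(\mu_v)$ and
\begin{equation}\label{eq:F}
F(\mu_v)=F(\nu)=\bigl[\alpha(\nu_2)\beta(\nu_2)-|\nu_2|^2\bigr]-\bigl[\alpha(\nu_1)\beta(\nu_1)-|\nu_1|^2\bigr].
\end{equation}
If $F(\mu_v)\ne0$, then $\gamma$ is determined, and \eqref{eq:mix} determines $\pi(u)$.

Suppose that $F(\mu_v)=0$, and work at $\theta$. Since $\nu_1$ is carried by the stem, where $\alpha\beta=1$, the second bracket in \eqref{eq:F} is nonnegative by the Cauchy--Schwarz inequality. So the first bracket is nonnegative too. Thus $\pi(\nu_i)/|\nu_i|\in K$ whenever $\nu_i\neq0$. The point $\pi(\mu_{d_0})$ is interior to $K$ by Lemma \ref{lem:chord}(a). Hence $\pi(\mu_v)$, a convex combination of these points, lies in $K$.

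Since $\mu_v$ has mass below $u$, either $\lambda_{d_0}>0$, or $\nu_1\ne0$ and $\alpha(\nu_1)/|\nu_1|>\alpha(u)$. So the combination gives positive weight to a point other than $\pi(u)$. As $\pi(u)$ is an extreme point of $K$, we have $\pi(\mu_v)\neq\pi(u)$. Lemma \ref{lem:ray}, applied to $\pi(\mu_h)=\gamma\pi(u)+\bg\pi(\mu_v)$, now determines $\gamma$ and $\pi(u)$.

In both situations $Z(u,b)=\alpha(u)$ is determined, so $u$ is located.

\smallskip
\emph{Step 3: $v$ is located.}
By Step 2 and Lemma \ref{lem:chord}(d), any chord whose span contains $u$ is pinned. So $d_0$ does not exist, and $\nu=\mu_v$. By Lemma \ref{lem:coord}(b),
\[
Q(\rho;u,v)=Q(\rho;b,b)\bigl(|\nu_1|\,\beta(u)+\beta(\nu_2)\bigr),
\]
which is determined. Choose exits with $h\to a$ and $v\to c$. Then
\[
Q(\rho;a,c)=\gamma\,Q(\rho;u,v)+\bg\,Q(\rho;v,v).
\]
So $Q(\rho;v,v)$ is determined, and by \eqref{eq:Z} so is $Z(v,c)$. Thus $h$ is pinned. This completes the induction and proves \eqref{eq:claim}.
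\end{proof}

\subsection{Proof of Theorem \ref{thm:other}: blobs that are not tree-child}\label{sec:pfother}

\begin{proof}[Proof of (a)]
Let $u,v$ be the parents of $h$, and let the leaves $a,b,c$ witness the visibility of $h,u,v$. The leaf $c$ does not descend from $u$, since otherwise one path from the root would contain both $u$ and $v$. Likewise $b$ does not descend from $v$. In particular, neither descends from $h$, so $u$ and $v$ each have a second child and are tree nodes. Also, lineages from different leaves among $a,b,c$ share no edge before they reach $u$ or $v$.

Let $w_b$ and $w_c$ be the probabilities that two lineages from $b$ reach $u$, and that two from $c$ reach $v$, without coalescing. Put $q=Q(u;v,v)$. Throughout $\Theta$,
\begin{equation}\label{eq:triple}
Q(b;a,c)=w_b(\gamma+\bg q),\qquad Q(c;a,b)=w_c(\bg+\gamma q),\qquad Q(b;c,c)=w_bw_cq.
\end{equation}
Therefore
\begin{equation}\label{eq:gap}
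Q(b;a,c)\,Q(c;a,b)-Q(b;c,c)=w_bw_c\,\gamma\bg\,(1-q)^2.
\end{equation}
This is positive under A1, by Lemma \ref{lem:ineq}. It is zero when $\gamma\in\{0,1\}$.
\end{proof}

For the other parts, consider two lineages at a hybrid node $h$ with parents $u,v$. They arrive uncoalesced both at $u$, both at $v$, or one at each, with respective probabilities
\[
m=(\gamma^2z_{uh},\ \bg^2z_{vh},\ 2\gamma\bg)^{\top}.
\]
If each of two pairs of lineages is in one of these three positions, then $\frac32(1-CF(\text{pair}\,|\,\text{pair}))$ is the corresponding entry of
\[
M(q)=\begin{pmatrix}1&q&1\\ q&1&1\\ 1&1&\frac{3-q}{2}\end{pmatrix},
\qquad q=Q(u;v,v),\qquad \det M(q)=-\tfrac12(1-q)^3.
\]

\begin{proof}[Proof of (b)]
The blob has tree nodes $t,u,v$ and hybrid nodes $x,y$. Both $x$ and $y$ have parents $u$ and $v$, with $\gamma=1/2$. The cut edges are attached to $t$, $x$ and $y$, and the six edges have parameters
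\[
z_{tu}=\tfrac13,\qquad z_{tv}=\tfrac23,\qquad z_{ux}=z_{uy}=\tfrac{23}{25},\qquad z_{vx}=z_{vy}=\tfrac{17}{25}.
\]
Place the root on the side of $t$. A quartet with three individuals beyond one cut edge does not depend on the blob. Every other quartet depends on it only through one of
\[
Q(t;x,y),\quad Q(x;y,t),\quad Q(y;x,t),\quad Q(x;t,t),\quad Q(y;t,t),\quad Q(x;y,y).
\]
For both hybrid nodes, $m=(\frac{23}{100},\frac{17}{100},\frac12)^\top$. Conditioning on the parents chosen by the lineages gives
\begin{align*}
Q(t;x,y)&=\tfrac14\cdot\tfrac13+\tfrac14\cdot\tfrac23+\tfrac12=\tfrac34,\\
Q(x;y,t)=Q(y;x,t)&=(\tfrac23,\tfrac56,\tfrac54)\,m=\tfrac{23}{25},\\
Q(x;t,t)=Q(y;t,t)&=(\tfrac13,\tfrac23,1)\,m=\tfrac{69}{100}=\tfrac{23}{25}\cdot\tfrac34,\\
Q(x;y,y)&=m^\top M(\tfrac29)\,m=\tfrac{529}{625}=\bigl(\tfrac{23}{25}\bigr)^2.
\end{align*}
These are the values for one tree node joined to $t,x,y$ by edges with parameters $\frac34,\frac{23}{25},\frac{23}{25}$. That tree arises from the blob by letting $x$ and $y$ inherit only from $u$ and changing $z_{tu}$ to $\frac34$.
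\end{proof}

\begin{proof}[Proof of (c)]
On three taxa $a,b,c$, all CFs are functions of six values of $Q$, as in (b). Root the 3-cycle on its tree edge, and use the notation of (a). Let $w_a$ be the parameter of the edge below $h$. Three of the six values are given by \eqref{eq:triple}, and the others by
\begin{equation}\label{eq:matrix}
\bigl(Q(a;b,b)/w_b,\ Q(a;c,c)/w_c,\ Q(a;b,c)\bigr)^\top=w_a\,M(q)\,m.
\end{equation}
Fix $\gamma\in(0,1)$. Dividing \eqref{eq:gap} by $Q(b;c,c)$ recovers $(1-q)^2/q$, and hence $q\in(0,1)$. Then \eqref{eq:triple} recovers $w_b$ and $w_c$, and \eqref{eq:matrix} recovers $w_a$, $z_{uh}$ and $z_{vh}$. So the map from the six edge parameters to the six values is continuous and injective on $(0,1)^6$. Its image is open, by invariance of domain. If the added edge has a small enough inheritance probability, the six values stay in this image. They are then also produced without that edge.
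\end{proof}

\subsection{Proof of Theorem \ref{thm:par}: numerical parameters}\label{sec:pfpar}

\begin{proof}
Part (a) is contained in \eqref{eq:claim}. By \eqref{eq:claim} and Lemma \ref{lem:fork}, every tree node of $B$ that is not on a 3-cycle is located. A tree edge from $s$ to $s'$, where $s'\to b$, has parameter $Z(s,b)/Z(s',b)$. This proves (b).

For (c), we may assume that $h$ is not on a 3-cycle, so it is pinned. Let $u,v$ be its parents, with $v$ not an ancestor of $u$. Choose exits with $h\to a$ and $v\to c$, and put $w_a=Z(h,a)$ and $w_c=Z(v,c)$. If $u$ is not an ancestor of $v$, choose $u\to b$ and put $w_b=Z(u,b)$. Otherwise the hypothesis gives a directed path of tree edges from $u$ to $v$. We then put $b=\rho$ and $w_b=Q(\rho;u,u)$.

In both cases $w_b$ and $w_c$ are determined, using \eqref{eq:Z} in the second. Also $Q(b;c,c)=w_bw_cq$, so $q=Q(u;v,v)$ is determined. We have $q<1$: in the first case by Lemma \ref{lem:ineq}, and in the second because $q$ is the product of the $z_e$ from $u$ to $v$. Conditioning on the positions of the two lineages of $a$ gives \eqref{eq:matrix} again. Since $M(q)$ is invertible, $w_am$ is determined. As $\gamma$ is determined, so are $Z(h,a)$, $z_{uh}$ and $z_{vh}$. Finally, if the child $s$ of $h$ is in $B$ and not on a 3-cycle, the edge $hs$ has the determined parameter $Z(h,a)/Z(s,a)$.
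\end{proof}

\subsection{Auxiliary lemmas}\label{sec:aux}

Lemma \ref{lem:ineq} holds in every network. It is needed because a single value of $Q$ can exceed $1$, as it does in the anomalous networks of \cite{AFABR24}. The other lemmas use the tree-child setting of Section \ref{sec:notation}.

\begin{lemma}\label{lem:ineq}
Under A1, any nodes $p,q,r$ of a rooted network satisfy
\[
Q(p;q,r)+Q(q;p,r)\leq2\qquad\text{and}\qquad Q(p;q,q)\leq1.
\]
If $p$ and $q$ each have exactly one parent edge and neither is an ancestor of the other, the second inequality is strict. If moreover $r$ descends from neither, so is the first.
\end{lemma}

\begin{proof}
Start $n$ lineages with sign $+1$ at $p$ and $n$ lineages with sign $-1$ at $q$. Start two further lineages, $p_0$ at $p$ and $r_0$ at $r$. In the unrooted gene tree, the subtrees hanging from the path between $p_0$ and $r_0$ partition the signed lineages. Two of them, $i$ and $j$, are in the same part exactly when the tree displays $ij|p_0r_0$. Add the signs in each part, square, and sum over the parts. The expectation of this nonnegative quantity is
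\[
2n+n(n-1)\bigl[CF(pp|pr)+CF(qq|pr)\bigr]-2n^2\,CF(pq|pr).
\]
Divide by $n^2$ and let $n\to\infty$. This gives $\frac13+1-\frac23Q(q;p,r)-\frac23Q(p;q,r)\geq0$, which is the first inequality. The second is the case $r=q$.

For strictness, let $p^+,q^+$ be the parents of $p,q$, and let $z_p,z_q<1$ be the parameters of the parent edges. Under the stated hypotheses, only lineages started at $p$ use the edge above $p$, and likewise for $q$. Hence $Q(p;q,q)=z_pz_qQ(p^+;q^+,q^+)$. Similarly, $Q(p;q,r)=z_pQ(p^+;q^+,r)$ and $Q(q;p,r)=z_qQ(q^+;p^+,r)$. Now apply the weak inequalities.
\end{proof}

\begin{lemma}\label{lem:fork}
Every fork is located. A tree node $s$ is located as soon as $Z(s,b)$ is determined for one exit $b$ with $s\to b$.
\end{lemma}

\begin{proof}
If $f$ is a fork, and $f\to b$ and $f\to b'$ through different child edges, then $Z(f,b)=Q(b;b',\rho)$. If the paths $s\to b$ and $s\to b'$ separate at the fork $f$, then $Z(s,b')=Z(s,b)Z(f,b')/Z(f,b)$.
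\end{proof}

\begin{lemma}\label{lem:coord}
Use the coordinates attached to an exit $b$.
\begin{itemize}
\item[(a)] If the nodes $x,y$ of $B$ are not ancestors of $b$, then $\pi(\mu_x)$ and $A(\mu_x,\mu_y)$ are determined.
\item[(b)] If $s$ is on the stem, then $\alpha(s)=Z(s,b)=1/\beta(s)$. If $p$ is above $s$, then
\begin{gather*}
Q(b;s,p)=\alpha(s),\qquad Q(\rho;s,p)=\beta(p)\,Q(\rho;b,b),\\
CF(sp|b\rho)=CF(s\rho|pb)=\tfrac13\beta(s)\alpha(p),\qquad A(s,p)=1-\beta(s)\alpha(p).
\end{gather*}
\end{itemize}
\end{lemma}

\begin{proof}
(a) Choose exits with $x\to a$ and $y\to c$. Both differ from $b$, and their lineages enter the set of ancestors of $b$ with laws $\mu_x$ and $\mu_y$. Before entering, they cannot meet a lineage of $b$ or $\rho$. Hence $\alpha(\mu_x)=Q(b;a,\rho)$ and $\beta(\mu_x)=Q(\rho;a,b)/Q(\rho;b,b)$.

If $a=c$, then $\mu_x=\mu_y$ and $A(\mu_x,\mu_y)=0$. Otherwise we claim that $A(\mu_x,\mu_y)=D(a,c;b,\rho)$. Take independent upward walks from $a$ and $c$, with entry nodes $p$ and $q$. The two lineages follow these walks until they first share a node. If they share none before entering, the conditional value of $D$ is $A(p,q)$. If they first share a node $w$ that is not an ancestor of $b$, the conditional value of $D$ is $0$ by exchangeability. The conditional mean of $A(p,q)$ is then $A(\mu_w,\mu_w)=0$ as well. Averaging proves the claim.

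(b) Lineages started at or above $s$ use no edge below $s$. If both lineages of $b$ reach $s$ and a third starts there, the three quartets are equally likely. This gives $\alpha(s)=Q(b;s,p)=Z(s,b)$. Similarly, $\alpha(p)=Z(s,b)Q(s;p,\rho)$. A single lineage of $b$ reaches $s$ alone, and may be replaced by one started at $s$. With \eqref{eq:Z}, this gives $\beta(s)=1/Z(s,b)$ and $Q(\rho;s,p)=Q(\rho;b,p)$. It also shows that both displayed CFs equal $\frac13Q(s;p,\rho)$, and that $A(s,p)=1-Q(s;p,\rho)$.
\end{proof}

\begin{lemma}\label{lem:ray}
Let $\gamma$ be an inheritance probability. Suppose that $P=\gamma U+\bg V$ and $U\in\partial K$ at both $\theta$ and $\theta'$. If $P$ and $V$ are determined, $V\in K$, and $U\neq V$ at $\theta$, then $U$ and $\gamma$ are determined.
\end{lemma}

\begin{proof}
By A1, $P\ne V$. So $\gamma'>0$, and both values of $U$ lie on the open ray from $V$ through $P$. The open segment between two distinct points of $K$ is interior to $K$. Hence this ray contains at most one boundary point, which determines $U$ and then $\gamma$.
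\end{proof}

\begin{lemma}\label{lem:chord}
Let $d$ be a chord with upper parent $t_1$ and lower parent $t_2$. Use the coordinates attached to an exit $b$ with $t_2\to b$.
\begin{itemize}
\item[(a)] The point $\pi(\mu_d)$ is interior to $K$, and $\gamma'_d\in(0,1)$.
\item[(b)] If one parent of $d$ is located, then $d$ is pinned.
\item[(c)] If an inner node of the span is the parent of another chord, then $d$ is pinned.
\item[(d)] Suppose that an inner node $w$ of the span is located, and that its hybrid child $g$ is not a chord and has a determined inheritance probability. Then $d$ is pinned.
\end{itemize}
\end{lemma}

\begin{proof}
A hybrid child of a stem node is not an ancestor of $b$. So $\mu_d$ is the law of the random parent $T\in\{t_1,t_2\}$ chosen by a lineage at $d$, and $\pi(\mu_d)$ is determined.

(a) At $\theta$, the point $\pi(\mu_d)$ lies strictly between the distinct boundary points $\pi(t_1)$ and $\pi(t_2)$. If $\gamma'_d\in\{0,1\}$, it would lie on the boundary.

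(b) Apply Lemma \ref{lem:ray} with $V$ the image of the located parent, and then Lemma \ref{lem:fork}.

(c) Let the other chord be $d'$, with upper parent $s_1$ and lower parent $s_2$. Both are on the stem. Choose exits with $d\to x$ and $d'\to y$. Their lineages enter the stem at independent nodes $T\in\{t_1,t_2\}$ and $S\in\{s_1,s_2\}$, without meeting earlier.

Suppose that $s_1$ is an inner node of the span of $d$. Then $T$ can be below $S$ only if $T=t_2$. By Lemma \ref{lem:coord}(b),
\begin{align*}
\Delta:=CF(xb|y\rho)-CF(xy|b\rho)&=\mathbb E\bigl[(1-\beta(T)\alpha(S))\,\mathbf 1_{T\text{ below }S}\bigr],\\
Q(b;x,y)-Q(b;y,\rho)&=\mathbb E\bigl[(\alpha(T)-\alpha(S))\,\mathbf 1_{T\text{ below }S}\bigr]=\alpha(t_2)\,\Delta.
\end{align*}
By A1, $\Delta>0$. So $t_2$ is located.

Suppose instead that $s_2$ is an inner node. Then $T$ can be above $S$ only if $T=t_1$, and
\begin{align*}
\Delta:=CF(yb|x\rho)-CF(xy|b\rho)&=\mathbb E\bigl[(1-\beta(S)\alpha(T))\,\mathbf 1_{T\text{ above }S}\bigr]>0,\\
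\frac{Q(\rho;x,y)-Q(\rho;y,b)}{Q(\rho;b,b)}&=\mathbb E\bigl[(\beta(T)-\beta(S))\,\mathbf 1_{T\text{ above }S}\bigr]=\beta(t_1)\,\Delta.
\end{align*}
So $t_1$ is located. In both cases, (b) applies.

(d) Let $\tilde w$ be the other parent of $g$. Then $\mu_g=\gamma\delta_w+\bg\mu_{\tilde w}$ with $\gamma\in(0,1)$ determined, so $\pi(\mu_{\tilde w})$ is determined. We claim that $A(\mu_d,\mu_{\tilde w})$ is determined too. If $\tilde w$ is not an ancestor of $b$, this is Lemma \ref{lem:coord}(a). Otherwise $\tilde w$ is above $t_1$ or below $t_2$, because $g$ is not a chord. The value is then $1-\beta(\mu_d)\alpha(\tilde w)$ or $\beta(\tilde w)\alpha(\mu_d)-1$, which proves the claim. Since $A(\mu_d,\mu_g)$ is determined, so is $A(\mu_d,\delta_w)$.

Let $Y=\alpha(T)/\alpha(w)$. At $\theta$ it takes values $y_1<1<y_2$ with probabilities $1-\eta$ and $\eta$. At $\theta'$ it takes values $0<y_1'\leq1\leq y_2'$ with probabilities $1-\eta'$ and $\eta'$. Both $\mathbb EY$ and $\mathbb EY^{-1}$ are determined, and so is
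\[
A(\mu_d,\delta_w)=\eta(1-1/y_2)-(1-\eta)(1-y_1).
\]
We compare the values of $\mathbb EY-1-A(\mu_d,\delta_w)$, and then of $\mathbb E[(Y-y_1)(Y-y_1')/Y]$, at the two points:
\[
\eta\,\frac{(y_2-1)^2}{y_2}=\eta'\,\frac{(y_2'-1)^2}{y_2'},\qquad
\eta\,\frac{(y_2-y_1)(y_2-y_1')}{y_2}=\eta'\,\frac{(y_2'-y_1)(y_2'-y_1')}{y_2'}.
\]
The first quantity is positive, so $y_2'>1$. Dividing the second equation by the first shows that
\[
y\longmapsto\Bigl(1+\frac{1-y_1}{y-1}\Bigr)\Bigl(1+\frac{1-y_1'}{y-1}\Bigr)
\]
takes the same value at $y_2$ and $y_2'$. This function is strictly decreasing on $(1,\infty)$, so $y_2=y_2'$. Thus $t_2$ is located, and (b) applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AABR25}
E.~S. Allman, C.~An\'e, H.~Ba\~nos, and J.~A. Rhodes.
Beyond level-1: identifiability of a class of galled tree-child networks.
arXiv:2504.21116, 2025.

\bibitem{ABGR24}
E.~S. Allman, H.~Ba\~nos, M.~Garrote-Lopez, and J.~A. Rhodes.
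Identifiability of level-1 species networks from gene tree quartets.
arXiv:2401.06290, 2024.

\bibitem{ABMR23}
E.~S. Allman, H.~Ba\~nos, J.~D. Mitchell, and J.~A. Rhodes.
The tree of blobs of a species network: identifiability under the coalescent.
\emph{Journal of Mathematical Biology}, 86:10, 2023.

\bibitem{ADR11}
E.~S. Allman, J.~H. Degnan, and J.~A. Rhodes.
Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent.
\emph{Journal of Mathematical Biology}, 62:833--862, 2011.

\bibitem{AFABR24}
C.~An\'e, J.~Fogg, E.~S. Allman, H.~Ba\~nos, and J.~A. Rhodes.
Anomalous networks under the multispecies coalescent: theory and prevalence.
\emph{Journal of Mathematical Biology}, 88:29, 2024.

\bibitem{Banos19}
H.~Ba\~nos.
Identifying species network features from gene tree quartets under the coalescent model.
\emph{Bulletin of Mathematical Biology}, 81:494--534, 2019.

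\bibitem{Brits26}
J.~Brits, N.~Holtgrefe, L.~van Iersel, and S.~Martin.
On tree-network distinguishability and full identifiability of phylogenetic networks.
arXiv:2607.12919, 2026.

\bibitem{Fogg23}
J.~Fogg, E.~S. Allman, and C.~An\'e.
PhyloCoalSimulations: a simulator for network multispecies coalescent models, including a new extension for the inheritance of gene flow.
\emph{Systematic Biology}, 72:1171--1179, 2023.

\bibitem{Holt25}
N.~Holtgrefe, E.~S. Allman, H.~Ba\~nos, L.~van Iersel, V.~Moulton, J.~A. Rhodes, and K.~Wicke.
Distinguishing phylogenetic level-2 networks with quartets and inter-taxon quartet distances.
\emph{Bulletin of Mathematical Biology}, 87:168, 2025.

\bibitem{KS66}
S.~Karlin and W.~J. Studden.
\emph{Tchebycheff Systems: With Applications in Analysis and Statistics}.
Interscience, 1966.

\bibitem{RBXA}
J.~A. Rhodes, H.~Ba\~nos, J.~Xu, and C.~An\'e.
Identifying circular orders for blobs in phylogenetic networks.
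arXiv:2402.11693, 2024.

\bibitem{SLA16}
C.~Sol\'is-Lemus and C.~An\'e.
Inferring phylogenetic networks with maximum pseudolikelihood under incomplete lineage sorting.
\emph{PLOS Genetics}, 12:e1005896, 2016.

\bibitem{SCA20}
C.~Sol\'is-Lemus, A.~Coen, and C.~An\'e.
On the identifiability of phylogenetic networks under a pseudolikelihood model.
arXiv:2010.01758, 2020.

\bibitem{Yu12}
Y.~Yu, J.~H. Degnan, and L.~Nakhleh.
The probability of a gene tree topology within a phylogenetic network with applications to hybridization detection.
\emph{PLOS Genetics}, 8:e1002660, 2012.

\end{thebibliography}

\appendix
\begin{center}
\large\textbf{Supplementary Material}
\end{center}

\section{Network definitions}\label{sec:defs}

A rooted binary network is a finite directed acyclic graph, possibly with parallel edges. It has one root, of indegree $0$ and outdegree $2$. Its other nodes are tree nodes (indegree $1$, outdegree $2$), hybrid nodes (indegree $2$, outdegree $1$), and leaves labeled by the taxa (indegree $1$, outdegree $0$). As usual, the root is the only node that lies on every path from the root to a leaf. Edges into hybrid nodes are hybrid edges, and all others are tree edges.

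The semi-directed network is obtained by forgetting the directions of the tree edges and suppressing the root. A rooting of $\N$ is any rooted network that yields $\N$ in this way. The level is the largest number of hybrid nodes in one blob. A blob is galled if the parents of each of its hybrid nodes are joined by a path of tree edges.

\section{The coalescent model and the pseudolikelihood}\label{sec:model}

Each sampled individual starts one lineage, which moves toward the root. The lineages that enter an edge $e$ stay in it for time $t_e$, during which each pair coalesces at rate $1$. At a hybrid node, each lineage independently chooses a parent edge according to the inheritance probabilities. Lineages that reach the root coalesce in an edge of infinite length.

We use three standard properties. The first coalescence among four lineages decides their unrooted quartet. Lineages at the same node are exchangeable, so the three quartets are equally likely once three of four uncoalesced lineages are at one node. Restricting a gene tree to some of the lineages gives the same law as starting only those lineages.

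The CFs do not depend on the rooting \cite{SLA16,AFABR24}. Indeed, the root can move only within the tree formed by the tree edges connected to it and the hybrid edges that leave them. Given the points at which four uncoalesced lineages enter that tree, their quartet law depends only on the unrooted tree \cite{ADR11}.

Given $g$ gene trees, let $Y_\tau$ be the number that display the quartet $\tau$. The log-pseudolikelihood is $\ell_g(\theta)=\sum_\tau Y_\tau\log CF_\tau(\N,\theta)$, where the sum is over all quartets on all sets of four individuals.

\end{document}
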